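# The price of choosing a clustering from a single experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Under monotone interference, every cluster-based design underestimates the total treatment effect. This suggests running several clusterings side by side and keeping the one with the largest estimate. We ask how much more biased than the best candidate the winner of a single experiment can be. For the experiment-of-experiments design the ratio is unbounded, even in second-price auctions with three bidders. We introduce a design that keeps a few clusters of each candidate intact and needs no knowledge of the interference graph. With two candidates, and interactions that each involve at most $d$ other units, it guarantees the ratio $2^{d-1}$. No design and decision rule guarantees a smaller one. With many candidates, the optimal ratio is of order $6^{d/2}$. Under diminishing returns it is at most $3$, whatever the size of the interactions and the number of candidates.

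## 1 Introduction

When the units of an A/B test interact, treating one of them changes the outcomes of others, and the usual estimators are biased. The standard remedy is to randomize clusters of units (Ugander et al., 2013; Eckles et al., 2017). A platform often has several plausible clusterings and does not know which of them best contains the interference.

Pouget-Abadie, Mirrokni, Parkes and Airoldi (2018) proposed to decide by experiment. They observed that, under a monotonicity assumption, the clustering with the larger expected estimate is the less biased one. Their *experiment-of-experiments* design splits the units at random into two arms and applies one clustering in each. The split damages both clusterings, so they assume that the arms are ordered like the original designs. They call this property *transitivity*. They derive it for a linear model and support it by simulation for reserve price experiments.

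We ask what can be guaranteed without transitivity. **If only one experiment is run, with any design and any analysis, within what factor of the smallest bias can the selected clustering be guaranteed to lie?** We call the best such factor the *price* of a single experiment.

Most later work on choosing a clustering starts from a known graph or a specified family of exposure models, and optimizes a bound on the error (Brennan et al., 2022; Viviano et al., 2023; Eichhorn et al., 2024; Shekhar and Howard, 2026). Designs that randomize over designs have mainly been used to detect interference (Saveski et al., 2017; Pouget-Abadie et al., 2019). Recent lower bounds concern estimation under a given exposure model (Kandiros et al., 2026; Karwa and Airoldi, 2026) and the testing of such models (Gao et al., 2026). The last of these also shows that a natural task cannot be performed better than by ignoring the data. To our knowledge, no guarantee for selecting a clustering from one experiment on an unknown graph has been proved beyond the linear model, and no lower bound has been proved at all.

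Our contributions are a new design and the following bounds on the price. The design attains every upper bound, and every lower bound applies to all designs.

| Interference | Candidates | Price |
|---|---|---|
| monotone, order $d$ | two | exactly $2^{d-1}$ |
| monotone, order $d$ | $K\to\infty$ | between $6^{d/2}/12$ and $6^{d/2}/2$ |
| second-price auctions with at most $n$ bidders | two | exactly $2^{n-2}$ |
| submodular or supermodular, any order | any number | at most $3$ |
| coverage (contagion), order $d$ | any number | exactly $2-2^{1-d}$ |

We also show that transitivity fails for reserve price experiments: the experiment of experiments can reject an unbiased clustering in favor of a biased one.

Section 2 defines the price, describes the design and states the general results. Section 3 treats auctions, and Section 4 treats diminishing returns. Proofs for Section 2 are in the appendix.

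## 2 Theory

### 2.1 Cluster-based designs and their bias

There are $N$ units with potential outcomes $Y_i(z)$. We identify an assignment $z\in\{0,1\}^N$ with its set of treated units. The estimand is
$$\tau=\frac1N\sum_i\big(Y_i(\vec 1)-Y_i(\vec 0)\big).$$

Let $\mathcal C_1,\dots,\mathcal C_K$ be the candidate clusterings, with $K\ge2$, and let $\mathcal C_k(i)$ be the cluster of unit $i$. The design $Z\sim\mathcal C_k$ assigns each cluster by an independent fair coin. The Horvitz–Thompson estimator and its bias are
$$\hat\tau=\frac2N\sum_i(2Z_i-1)Y_i(Z),\qquad B_k=\tau-\mathbb E_{Z\sim\mathcal C_k}[\hat\tau].$$

**Definition 1.** A mechanism is *monotone of order $d$* if $Y_i=\sum_{e:\,i_e=i}y_e$, where the *terms* $y_e$ satisfy the following conditions.

- The term $y_e$ depends only on the treatments of its owner $i_e$ and of a set $S_e$ of at most $d$ other units.
- It is nondecreasing in $z_j$ for each $j\in S_e$.
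- It takes values in $[0,a_e]$, with the normalization $\sum_e a_e\le N$.

The *load* of the mechanism is the maximum, over clusters $A$ of all candidates, of
$$\frac1N\sum_{e:\ A\cap(\{i_e\}\cup S_e)\ne\emptyset}a_e .$$

A term represents one interaction, such as one auction. A unit may own many terms, so $d$ does not bound its number of neighbors. The effect of its own treatment is unrestricted. Small load means that no single cluster affects much of the total outcome. With $M$ comparable clusters, one expects a load of order $d/M$.

Fix a term $y$ with owner $i$ and set $S$, and write $V=\{i\}\cup S$. For $x\subseteq S$, define
$$h(x)=\big[y(x)-y(\emptyset)\big]+\big[y(V)-y(V\setminus x)\big].\tag{1}$$
This is the part of the effect that is lost when the units of $x$ receive the opposite treatment to $i$. The function $h$ is nondecreasing and $h(\emptyset)=0$.

Let $O_k=S\setminus\mathcal C_k(i)$. The clustering $\mathcal C_k$ divides $O_k$ into blocks. Let $\nu_k$ be the law of a uniformly random union of these blocks, and write $\nu_k(h)$ for the mean of $h$. We add the index $e$ when summing over terms.

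**Proposition 1.** $B_k=\frac1N\sum_e\nu_{e,k}(h_e)\ge0$.

These mechanisms are therefore increasing in the sense of Pouget-Abadie et al. (2018), and the identity is the one behind their self-excitation criterion. They treat a fixed number of clusters. Treating exactly half of the clusters changes $B_k$ by $O(d^2\cdot\text{load})$, by the usual comparison of sampling with and without replacement. It does not affect the prices below.

### 2.2 The price of a single experiment

A *procedure* knows the candidates, the order $d$, and an upper bound $\kappa\in(0,1]$ on the load. It does not know the terms or the sets $S_e$. It draws one assignment $Z$ from a distribution of its choice, observes every $Y_i(Z)$, and selects a candidate $\hat k$.

**Definition 2.** A ratio $c\ge1$ is *attainable* on a class of mechanisms if some procedure satisfies, for every $\varepsilon>0$,
$$\sup\ \mathbb P\Big(B_{\hat k}>c\min_kB_k+\varepsilon\Big)\longrightarrow0\qquad\text{as }\kappa\to0 .$$
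The supremum is over populations, lists of $K$ candidates, and mechanisms in the class with load at most $\kappa$. The *price* of the class is the infimum of the attainable ratios. We write $R(d,K)$ for the price of the monotone mechanisms of order $d$.

Since a candidate may be repeated, the price is nondecreasing in $K$.

### 2.3 A probe design

The experiment of experiments measures each clustering on clusters that have been cut in half. We instead measure it on a few clusters that are left whole. Using a small number of carefully controlled groups is reminiscent of ego-cluster designs (Saint-Jacques et al., 2019), which require the graph.

**Algorithm 1.** Fix $\eta\in(0,1]$. Clusters of different candidates count as distinct, and all random draws are independent.

1. Give each cluster $A$ a fair coin $\xi_A\in\{0,1\}$.
2. Give each unit $j$ a *background* treatment in one of two ways.
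   - *Split background*, for $K=2$: draw $W_j$ uniformly from $\{1,2\}$ and use the coin of $\mathcal C_{W_j}(j)$.
   - *Unit background*, for any $K$: use a fresh fair coin.
3. Declare each cluster a *probe* with probability $\eta$. A unit in a probe receives the coin of that probe, with conflicts resolved in favor of the smallest $k$. All other units receive their background treatment.
4. Select a candidate that maximizes
$$T_k=\frac{2}{\eta N}\sum_{\text{probes }A\in\mathcal C_k}(2\xi_A-1)\sum_{i\in A}Y_i(Z).$$

Without step 3, the split background is the experiment of experiments.

For a given term, let $\mu_k$ be the law of the subset of $O_k$ that is treated by the background. Define the *proxy bias* $\tilde B_k=\frac1N\sum_e\mu_{e,k}(h_e)$.

**Proposition 2.** Let $D=K(d+1)$. Then
$$\mathbb E\big[(T_k-\tau+\tilde B_k)^2\big]\le4D^2\eta^2+4D\kappa/\eta .$$
Consequently, with $\eta=(\kappa/D)^{1/3}$, the error $\Delta=\tilde B_{\hat k}-\min_k\tilde B_k$ satisfies
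$$\mathbb E[\Delta]\le6\sqrt K\,D^{2/3}\kappa^{1/3}.$$

We use this value of $\eta$ from now on. The laws $\mu_k$ and $\nu_k$ treat the owner's cluster identically and have the same marginals outside it. They differ only in the dependence among the outside units. Our main results determine what this difference costs.

**Theorem 1.** For every $d\ge1$,
$$R(d,2)=2^{d-1}.$$
With the split background, Algorithm 1 satisfies $B_{\hat k}\le2^{d-1}\min_kB_k+(4/3)^d\Delta$.

The split background preserves part of the dependence of each candidate. With many candidates, no assignment can do this for all of them, and the base of the exponential rises from $2$ to $\sqrt6$.

**Theorem 2.** For every $d\ge1$,
$$\tfrac1{12}\,6^{d/2}\le\lim_{K\to\infty}R(d,K)\le\tfrac12\,6^{d/2}.$$
With the unit background and any $K$, Algorithm 1 satisfies $B_{\hat k}\le\frac12 6^{d/2}\min_kB_k+2^{d-1}\Delta$.

## 3 Application to reserve price experiments

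We follow the auction model of Pouget-Abadie et al. (2018). Bidders bid their values in a collection of second-price auctions. Treatment raises a bidder's personalized reserves, and bids below the reserve are discarded. A bidder's outcome is her total utility. In a single auction, her utility is
$$\Big(v_i-\max\big\{r_i(z_i),\ \text{highest remaining rival bid}\big\}\Big)^+ .\tag{2}$$
This is nondecreasing in her rivals' treatments. If each auction has at most $n$ bidders, the mechanism is therefore monotone of order $n-1$.

We will use the following *basic auction*. A leader $u$ has value $2$, and treatment raises her reserve from $0$ to $1$. Each rival $j\in S$ has value $1$, and treatment raises his reserve from $0$ to $2$. The rivals never win, and the leader's utility is
$$1+(1-z_u)\prod_{j\in S}z_j .\tag{3}$$

### 3.1 Transitivity fails with three bidders

The experiment of experiments uses the split background alone and selects the arm with the larger estimate
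$$\hat\tau_k^W=\frac4N\sum_{i:\,W_i=k}(2Z_i-1)Y_i(Z).$$

**Proposition 3.** There are reserve price experiments with at most three bidders per auction, and balanced clusterings with $B_1=1/48$ and $B_2=0$, for which this rule selects $\mathcal C_1$ with probability tending to one as $N\to\infty$.

*Proof.* Take disjoint copies of a market with six bidders and
$$\mathcal C_1=\{1,2,3\},\{4,5,6\},\qquad\mathcal C_2=\{1,2,5\},\{3,4,6\}.$$
Bidder 1 leads a basic auction against bidders 2 and 3. Bidder 4 leads one against bidder 3, with all values and reserves divided by four. Up to constants,
$$Y_1=(1-z_1)z_2z_3,\qquad Y_4=\tfrac14(1-z_4)z_3,$$
so $\tau=0$. Both expressions vanish under $\mathcal C_2$. Under $\mathcal C_1$ the first vanishes, and the second gives $B_1=\frac16\cdot\frac18$.

Now condition on the leader being in control and in arm $k$. A rival in her $\mathcal C_k$-cluster is treated only if he is in the other arm and his coin there is 1. This has probability $1/4$.

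- For bidder 1 in arm 1, the two rivals are treated independently, each with probability $1/4$.
- For bidder 1 in arm 2, rival 2 is treated with probability $1/4$. In that case the coin of $\{1,2,3\}$ is 1, so rival 3 is treated with probability $3/4$.
- For bidder 4, rival 3 is treated with probability $1/2$ in arm 1 and $1/4$ in arm 2.

Hence
$$\mathbb E[\hat\tau_1^W]=-\tfrac16\big(\tfrac1{16}+\tfrac18\big)=-\tfrac3{96},\qquad
\mathbb E[\hat\tau_2^W]=-\tfrac16\big(\tfrac3{16}+\tfrac1{16}\big)=-\tfrac4{96}.$$
The law of large numbers completes the proof. ∎

Merging corresponding clusters of different copies leaves these expectations unchanged, so the failure persists with large clusters.

### 3.2 A lower bound for every design

The next theorem shows that, in the worst case, no procedure avoids the factor $2^{d-1}$ appreciably more often than a coin toss does.

**Theorem 3.** Let $d\ge1$ and $\rho\in(0,1/4)$. For every large enough power of two $M$, there are two clusterings of $2M^2$ bidders into clusters of size $M$ with the following property. For every procedure, there is a reserve price experiment, with at most $d+1$ bidders per auction and load at most $M^{-1/2}$, in which one of the clusterings

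- has bias at least $\rho/8$,
- has exactly $2^{d-1}$ times the bias of the other, and
- is selected with probability at least $\frac12-2\rho$.

*Proof.* We use Le Cam's method of two priors. Place $M^2$ rivals on a square grid. The clustering $\mathcal C_1$ groups them by rows, and $\mathcal C_2$ groups them by columns. The other $M^2$ bidders are leaders, and both clusterings group them in the same way.

For $k\in\{1,2\}$, define a prior $\Pi_k$. Draw $\theta$ uniformly from $[0,1-\rho]$. Then give each leader $u$, independently, one of three auctions.

1. With probability $\rho$, she leads a basic auction. Her rivals are a uniform $d$-subset of a uniformly chosen grid cluster of $\mathcal C_k$.
2. With probability $\theta$, she leads a basic auction without rivals, so $Y_u=2-z_u$.
3. Otherwise, she faces one rival of value $1$ whose reserve in this auction rises only to $1/2$, so $Y_u=1$.

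Fix any assignment $z$. Let $q_k(z)$ be the probability that all the rivals drawn in case 1 are treated. Rivals have outcome 0, and treated leaders have outcome 1. Given $\theta$, the control leaders have independent outcomes distributed as
$$1+\mathrm{Bernoulli}\big(\theta+\rho q_k(z)\big).$$
Under the two priors, the Bernoulli parameter is uniform on intervals of length $1-\rho$ that differ by a shift of at most $\rho$. The two laws of the data are therefore within total variation distance $\rho/(1-\rho)\le2\rho$. This holds for every $z$, and hence for every design. Thus, for some $k$, the procedure selects $\mathcal C_k$ under $\Pi_k$ with probability at least $\frac12-\rho$.

Let $\hat\rho$ be the fraction of leaders in case 1. The rivals of such a leader occupy one cluster of $\mathcal C_k$ and $d$ distinct clusters of the other candidate. Cases 2 and 3 cause no bias. Therefore
$$B_k=\tfrac{\hat\rho}2\cdot\tfrac12,\qquad B_{3-k}=\tfrac{\hat\rho}2\cdot2^{-d}.$$

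Take $a_e=2$ for each leader, so that $\sum_ea_e=N$. A cluster of leaders meets $M$ terms. Given $\theta$, a grid cluster meets each term independently with probability at most $d/M$. By Hoeffding's inequality and a union bound, with probability tending to one we have $\hat\rho\ge\rho/2$ and load at most $M^{-1/2}$. Once this probability exceeds $1-\rho$, averaging over the prior yields the required experiment. ∎

**Corollary 1.** For reserve price experiments with at most $n\ge2$ bidders per auction, the price with two candidates is exactly $2^{n-2}$. With any number of candidates, it is at most $2^{n-1}$.

*Proof.* The first claim follows from Theorems 1 and 3 with $d=n-1$. For the second, write (2) as
$$\int_0^{v_i}\mathbf 1\{r_i(z_i)\le s\}\prod_{j\ne i:\,v_j>s}\mathbf 1\{r_j(z_j)>v_j\}\,ds .$$
Each nonzero integrand is $\prod_{j\in T}z_j$ or $(1-z_i)\prod_{j\in T}z_j$ for some set $T$. So $h$ is a nonnegative combination of indicators of events $\{T\subseteq x\}$ and $\{T\cap x\ne\emptyset\}$, with $T\neq\emptyset$.

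With the unit background, $\mu_k\le\nu_k$ on events of the first kind and $\mu_k\le2\nu_k$ on events of the second kind. Hence $\tilde B_k\le2B_k$. Inequality (6) in the appendix gives $B_k\le2^{d-1}\tilde B_k$, and Proposition 2 completes the proof. ∎

## 4 Application to diminishing returns and contagion

In the basic auction, the rivals' treatments complement one another, while the leader's own treatment cancels their effect. The exponential price disappears when all the interactions within each term have the same sign.

A term is *submodular* if $y(x)+y(x')\ge y(x\cup x')+y(x\cap x')$ for all $x,x'\subseteq V$, and *supermodular* if the reverse inequality holds. It is a *coverage* term if it is constant or equals $a\,\mathbf 1\{z\cap T\ne\emptyset\}$, where $T$ is $S$ or $V$.

Coverage terms describe contagion from treated seeds. In the independent cascade and linear threshold models, a unit's activation probability is an average of such terms, with $T$ the set of units that can reach it through live edges (Kempe et al., 2003).

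**Theorem 4.** Fix any $d\ge1$ and $K\ge2$, and use the unit background.

(a) If each term of a monotone mechanism is submodular or supermodular, then $B_{\hat k}\le3\min_kB_k+\frac32\Delta$.

(b) If each term is a coverage term, then $B_{\hat k}\le(2-2^{1-d})\min_kB_k+\Delta$. The price of this class is exactly $2-2^{1-d}$.

*Proof.* Fix a term and a candidate, and drop the index $k$.

(a) The reflection $y(z)\mapsto a-y(\vec1-z)$ preserves monotonicity and $h$, and exchanges the two classes. We may therefore assume that $y$ is submodular.

For $x\subseteq O$, write $h(x)=f(x)+g(x)$ for the two brackets in (1), and put $x^c=O\setminus x$. Both functions are nonnegative and vanish at $\emptyset$. Moreover $f$ is submodular and $g$ is supermodular. With $G=V\setminus O$, diminishing returns gives
$$g(x^c)=y(G\cup O)-y(G\cup x)\le f(O)-f(x),$$
$$g(O)-g(x^c)=y(G\cup x)-y(G)\le f(x).$$
Both $\mu$ and $\nu$ are invariant under $x\mapsto x^c$. Averaging the two inequalities over $\mu$ gives
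$$g(O)\le\mu(h)\le f(O).$$
Pairing $x$ with $x^c$ also gives $\nu(f)\ge f(O)/2$ and $\nu(g)\le g(O)/2$.

Finally, $\nu(f)\le\mu(f)$. Indeed, the same pairing shows that the mean of a submodular function on a uniform subset of a block is at least the average of its values on the empty and full block (see Feige et al., 2011). Apply this to one block at a time.

Combining these bounds gives $\mu(h)\le2\nu(h)$ and $\nu(h)\le\frac32\mu(h)$. Summing over terms,
$$B_{\hat k}\le\tfrac32\big(\min_k\tilde B_k+\Delta\big)\le3\min_kB_k+\tfrac32\Delta .$$

(b) If the term is constant or $O=\emptyset$, both means vanish. Otherwise, let $O$ have $r\ge1$ blocks. If $T$ meets $G$, then
$$\nu(h)=a(1-2^{-r}),\qquad\mu(h)=a(1-2^{-|O|}).$$
If $T$ misses $G$, both means equal $a$. In every case $\nu(h)\le\mu(h)\le(2-2^{1-d})\nu(h)$, which gives the upper bound.

For the lower bound, repeat the proof of Theorem 3 with the three leader outcomes $\max_{j\in\{u\}\cup S}z_j$, $1$ and $z_u$. Treated leaders have outcome 1. Control leaders are Bernoulli with parameter $\theta+\rho q_k(z)$, where $q_k(z)$ is now the probability that some unit of $S$ is treated. The same total variation bound holds. The biases under $\Pi_k$ are $B_k=\frac{\hat\rho}2\cdot\frac12$ and $B_{3-k}=\frac{\hat\rho}2(1-2^{-d})$. For some $k$, the procedure selects $\mathcal C_{3-k}$ under $\Pi_k$ with probability at least $\frac12-\rho$, and we conclude as before. ∎

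## 5 Discussion

Monotonicity alone does not allow one experiment to identify the less biased of two clusterings. It does allow a multiplicative guarantee, and the probe design attains the best possible one. In particular, if some candidate is unbiased, the bias of the selected candidate tends to zero. For submodular mechanisms the guarantee is a small constant, and the sampling error is polynomial in $d$ and $K$.

These results have limits. They concern bias, so they are most relevant to candidates of similar variance. The lower bounds apply to procedures that see only assignments and outcomes, and a platform that also uses its auction logs may do better. We do not claim that the rate $\kappa^{1/3}$ is optimal, and we have not evaluated the design on data.

Several questions remain. The supremum over $d$ of the price under diminishing returns lies between 2 and 3. What is its exact value? How does $R(d,K)$ grow for a fixed $K\ge3$? How much does partial knowledge of the interference graph reduce the price?

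## A Proofs

### A.1 Proof of Propositions 1 and 2

Fix a term. Under $Z\sim\mathcal C_k$, its contribution to $N\,\mathbb E[\hat\tau]$ is
$$\mathbb E[y\mid Z_i=1]-\mathbb E[y\mid Z_i=0].$$
Given $Z_i=0$, the treated subset of $V$ has law $\nu_k$. Given $Z_i=1$, the untreated subset has law $\nu_k$. The contribution is thus $y(V)-y(\emptyset)-\nu_k(h)$, which proves Proposition 1.

For Proposition 2, let $A=\mathcal C_k(i)$. The contribution of the term to $N\,\mathbb E[T_k]$ is
$$\mathbb E[y\mid A\text{ is a probe},\ \xi_A=1]-\mathbb E[y\mid A\text{ is a probe},\ \xi_A=0].$$
At most $D$ clusters meet $V$. With probability at least $1-D\eta$, independently of the coins, none of them other than $A$ is a probe. On this event, the units of $V\cap A$ receive $\xi_A$ and the units of $O_k$ receive the background.

The background on $O_k$ is independent of $\xi_A$, and its law is invariant under complementation. On this event the contrast is therefore $y(V)-y(\emptyset)-\mu_k(h)$. All contrasts lie in $[-a_e,a_e]$, so
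$$\big|\mathbb E[T_k]-\tau+\tilde B_k\big|\le2D\eta .$$

Next write $T_k=\frac2{\eta N}\sum_eX_e$, where $X_e=\mathbf 1\{A\text{ is a probe}\}(2\xi_A-1)y_e(Z)$ and $A=\mathcal C_k(i_e)$. Since $\mathbb E[X_e^2]\le\eta a_e^2$, we have $|\mathrm{Cov}(X_e,X_{e'})|\le\eta a_ea_{e'}$. The two variables are independent unless some cluster meets both $V_e$ and $V_{e'}$. For fixed $e$, the weights of such terms $e'$ sum to at most $D\kappa N$. Hence $\mathrm{Var}(T_k)\le4D\kappa/\eta$.

With $\eta=(\kappa/D)^{1/3}$, the mean squared error is at most $8D^{4/3}\kappa^{2/3}$. The last claim follows from $\Delta\le2\max_k|T_k-\tau+\tilde B_k|$. ∎

### A.2 Proof of Theorem 1

The lower bound follows from Theorem 3. For the upper bound, put
$$\ell_d=\frac{3^d+1}{4^d},\qquad H_d=2^{d-1}\ell_d=\frac{(3/2)^d+(1/2)^d}2 .$$
We will show that every term satisfies
$$\nu_1(h)-\mu_1(h)/\ell_d\ \le\ 2^{d-1}\nu_2(h)-\mu_2(h)/\ell_d .\tag{4}$$
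Summing over terms gives
$$B_1\le2^{d-1}B_2+(\tilde B_1-\tilde B_2)/\ell_d,$$
and the same holds with the candidates exchanged. Since $1/\ell_d\le(4/3)^d$, the theorem then follows from Proposition 2.

An *up-set* will mean a family of nonempty sets that is closed under taking supersets. The function $h$ is a nonnegative combination of indicators of up-sets, so it suffices to prove (4) for these.

**Lemma 1.** Let $\pi$ and $\pi'$ be partitions of a set $O$ of $m\le d$ units, with an independent fair coin for each block. Let $\nu$ be the law of the set of units whose $\pi$-coin is 1. Let $\mu$ be the law of the treated set when each unit independently follows one of its two coins, chosen uniformly. For every up-set $U$:

(a) $\mu(U)\ge\ell_d\,\nu(U)$;

(b) if $d\ge3$, then $\mu(U)\le H_d\,\nu(U)$.

*Proof.* We may assume that $U$ is nonempty, so that $O\in U$ and $m\ge1$. Let $x$ be the treated set.

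(a) Let $v$ be the set of units whose $\pi$-coin is 1. Given all the coins, the units of $v$ are treated independently, with probability $1$ or $1/2$ according to their $\pi'$-coin. Jensen's inequality within each $\pi'$-block gives
$$\mathbb P(x\supseteq v\mid v)\ge(3/4)^{|v|}.$$
In the same way, $\mathbb P(x=O\mid v=\emptyset)\ge(1/4)^m$.

Each $v\in U\setminus\{O\}$ therefore contributes at least $(3/4)^{m-1}\nu(v)\ge\ell_m\nu(v)$ to $\mu(U)$. The values $v=O$ and $v=\emptyset$ are equally likely, and together they contribute at least $\ell_m\nu(O)$. Since $\emptyset\notin U$ and $\ell_m\ge\ell_d$, part (a) follows.

(b) Let $\bar x$ be the union of the $\pi$-blocks that meet $x$. Then $\mu(U)\le\mathbb P(\bar x\in U)$. It suffices to show that $\mathbb P(\bar x=v)\le H_d\,\nu(v)$ for every union of blocks $v$.

Given the $\pi'$-coins, the $\pi$-blocks are independent. Thus
$$\frac{\mathbb P(\bar x=v)}{\nu(v)}=\mathbb E\prod_{A\in\pi}\varphi_A,\qquad
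\varphi_A=2\,\mathbb P(\bar x\cap A=v\cap A\mid\pi'\text{-coins}).$$
Apply Hölder's inequality with exponents $d/|A|$, whose reciprocals sum to at most 1. Since $H_d\ge1$, it is enough to prove, for a block $A$ of size $s$, that
$$\mathbb E\big[\varphi_A^{d/s}\big]\le H_d .\tag{5}$$

If $s=1$, then $\varphi_A$ is uniform on $\{1/2,3/2\}$, and (5) is an equality.

If $s\ge2$, then $\varphi_A^{1/s}\le\sqrt2$, whereas $H_{t+1}/H_t\ge41/28>\sqrt2$ for all $t\ge3$. So we only need $\mathbb E[\varphi_A^{3/s}]\le H_3=7/4$. There are four cases.

- If $s\ge4$, then $\varphi_A^{3/s}\le2^{3/4}<7/4$.
- If $v\cap A=\emptyset$, then $\varphi_A\le1+2^{-s}\le5/4$, and $(5/4)^{3/2}<7/4$.
- If $A\subseteq v$ and $s=3$, the argument of (a), with treatment and control exchanged, gives $\mathbb P(x\cap A=\emptyset)\ge\frac12(3/4)^3>\frac18$. Hence $\mathbb E[\varphi_A]<7/4$.
- If $A\subseteq v$ and $s=2$, then $\varphi_A$ equals $7/4$, $3/2$ or $3/4$ when two, one or none of the units have $\pi'$-coin 1. So $\mathbb E[\varphi_A^2]$ is $58/32$ if they share that coin and $65/32$ otherwise. By Jensen's inequality, $\mathbb E[\varphi_A^{3/2}]\le(65/32)^{3/4}<7/4$. ∎

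We apply the lemma on $O_k$, with $\pi$ induced by $\mathcal C_k$ and $\pi'$ induced by the other candidate. By (a), the left side of (4) is nonpositive. If $d\ge3$, the right side is nonnegative by (b). If $d=1$, then $\mu_k=\nu_k$ and both sides vanish.

It remains to treat $d=2$, where $1/\ell_2=8/5$. The right side of (4) is nonnegative whenever $\mu_2(U)\le\frac54\nu_2(U)$. If $|O_2|\le1$, or if $U$ depends on one unit only, then $\mu_2(U)=\nu_2(U)$.

So suppose that $O_2=S$ has two units, and let $t$ be the number of candidates that put them together. Then
$$\mu_2(x=S)=\mu_2(x=\emptyset)=(4+t)/16 .$$
The remaining cases are as follows.

| $U$ | The two units are | $\nu_2(U)$ | $\mu_2(U)$ |
|---|---|---|---|
| $x=S$ | apart in $\mathcal C_2$ | $1/4$ | $\le5/16$ |
| $x=S$ | together in $\mathcal C_2$ | $1/2$ | $\le3/8$ |
| $x\ne\emptyset$ | apart in $\mathcal C_2$ | $3/4$ | $\le3/4$ |
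| $x\ne\emptyset$ | together in both | $1/2$ | $5/8$ |
| $x\ne\emptyset$ | together in $\mathcal C_2$ only | $1/2$ | $11/16$ |

Only the last row has a ratio above $5/4$. There the right side of (4) is $-1/10$. Since $\mathcal C_1$ separates the two units, $O_1$ is nonempty. The left side is $\frac12-\frac45=-\frac3{10}$ if $|O_1|=1$, and $\frac34-\frac{11}{10}=-\frac7{20}$ if $|O_1|=2$. This proves (4). ∎

### A.3 Proof of Theorem 2

**Upper bound.** With the unit background, $\mu$ is uniform on the subsets of $O$. We claim that every up-set $U$ of subsets of $O$ satisfies
$$2^{1-d}\nu(U)\le\mu(U)\le(3/2)^{d/2}\nu(U).\tag{6}$$

If $U$ has at least two members, then $\mu(U)\ge2^{1-d}$. If $U=\{O\}$, then $\mu(U)\ge2^{-d}$ and $\nu(U)\le1/2$. This gives the first inequality.

For the second, use $\bar x$ as in Lemma 1. A block of size $s$ contributes a factor of at most $2(1-2^{-s})$ to $\mathbb P(\bar x=v)/\nu(v)$. This factor is at most $(3/2)^{s/2}$: check $s=1,2,3$ directly, and use $2\le(3/2)^2$ for $s\ge4$.

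Summing (6) gives $2^{1-d}B_k\le\tilde B_k\le(3/2)^{d/2}B_k$, and the upper bound follows.

**Lower bound.** The claim is trivial for $d\le2$. Let $d\ge3$, and let $m$ be the largest even integer less than $d$. Since $m\ge d-2$, it suffices to show that any $c$ with $1\le c<\frac126^{m/2}$ is unattainable for large $K$. Choose $t\in(0,\frac12]$ and then $K$ so that
$$c\big(\tfrac126^{-m/2}+t\big)<\tfrac14,\qquad\frac m{2\sqrt{K-1}}\le\frac t{16}.\tag{7}$$

*Step 1: the population.* Let $M\ge K$ be a large power of two. The population consists of the plane $\mathbb F_M^2$ and $K$ groups of $M^2$ units. Fix $K$ distinct directions in the plane, and let $\mathcal C_k$ divide the plane into the lines of direction $k$.

Group $k$ consists of pairs $(u,u')$, where $u$ is called the leader. Every candidate divides the group into clusters of size $M$. The candidate $\mathcal C_k$ separates every pair, and all other candidates keep every pair together.

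Only the leaders own terms. The term of leader $u$ is
$$y_u(z)=(1-z_u)\,z_{u'}\,F_u(z),$$
where $F_u$ is a nondecreasing Boolean function of at most $m$ points of the plane. This mechanism is monotone of order $d$. Group $k$ causes bias only under $\mathcal C_k$, and
$$4(K+1)B_k=\text{the average of }\mathbb E_{Z\sim\mathcal C_k}[F_u]\text{ over the leaders of group }k.\tag{8}$$

*Step 2: every design neglects two candidates.* Fix an assignment $z$. Let $q$ be the treated fraction of the plane and $q_L$ the treated fraction of a line $L$. Let $\sigma_k^2$ be the average of $(q_L-q)^2$ over the lines of direction $k$.

Lines of different directions meet in exactly one point. So the spaces of centered functions that are constant along the lines of each direction are mutually orthogonal. Bessel's inequality gives $\sum_k\sigma_k^2\le1/4$. Hence at least two directions satisfy $\sigma_k^2\le1/(4(K-1))$, and for these $m\sigma_k\le t/16$.

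Now fix a procedure, with $\kappa=M^{-1/2}$. By the pigeonhole principle, there are $k\ne k'$ and $q_0\in[0,1]$ such that the event
$$\mathcal E=\big\{m\sigma_k\le t/16,\quad m\sigma_{k'}\le t/16,\quad m|q-q_0|\le t/8\big\}$$
has probability at least $\gamma>0$ under its design. Here $\gamma$ depends only on $K$, $m$ and $t$.

We may assume that $q_0\le1/2$. Otherwise, carry out the construction for $\vec1-z$ and use the reflected terms $1-y_u(\vec1-z)$. These are monotone and have the same biases.

*Step 3: two kinds of interaction.* For a given direction, define two random functions.

- $F^\wedge$ is the product of the treatments of $m$ distinct uniform points on one uniform line.
- $F^\vee$ uses $m/2$ distinct uniform lines, with two distinct uniform points on each. It equals 1 if each of these pairs contains a treated point.

Under the cluster-based design for that direction, they have means $1/2$ and $2^{-m/2}$.

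Now fix $z\in\mathcal E$ and one of the directions $k,k'$. Sampling lines and points with replacement changes probabilities by at most $m^2/M$, which is below $t/16$ for large $M$. With replacement, the two functions equal 1 at $z$ with probabilities $\mathbb E[q_L^m]$ and $\big(\mathbb E[2q_L-q_L^2]\big)^{m/2}$. Replacing $q_L$ by $q_0$ changes either expression by at most $m\,\mathbb E|q_L-q_0|\le3t/16$. Therefore
$$\big|\mathbb P(F^\wedge(z)=1)-q_0^m\big|\le\frac t4,\qquad
\big|\mathbb P(F^\vee(z)=1)-(2q_0-q_0^2)^{m/2}\big|\le\frac t4 .\tag{9}$$

Put $w=\big(q_0/(2-q_0)\big)^{m/2}$. Then $w\le3^{-m/2}$ and $w(2q_0-q_0^2)^{m/2}=q_0^m$.

*Step 4: two priors.* In every group other than $k$ and $k'$, set $F_u\equiv1$. For each of the groups $k$ and $k'$, draw an independent $\theta$ uniformly from $[0,t]$. Then draw its functions $F_u$ independently, using the direction of that group:

- In a *bad* group, $F_u$ is a copy of $F^\wedge$ with probability $1/2$.
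- In a *good* group, $F_u$ is a copy of $F^\vee$ with probability $w/2$.
- In both cases, $F_u\equiv1$ with probability $\theta$, and $F_u\equiv0$ with the remaining probability.

The first prior makes $k$ good and $k'$ bad. The second does the reverse.

Fix $z\in\mathcal E$. Given $\theta$, the values $F_u(z)$ in a group are independent Bernoulli variables whose parameter is $\theta$ plus a constant. By (9), the constants for a good and a bad group differ by at most $t/4$. The two laws for one group are therefore within total variation distance $1/4$, and the laws of all the data under the two priors are within $1/2$. It follows that, under one of the priors, the procedure fails to select the good candidate with probability at least $\gamma/4$.

Finally, apply Hoeffding's inequality as in Theorem 3. With probability tending to one, the load is at most $M^{-1/2}$ and the quantity (8) is

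- at most $\frac126^{-m/2}+t+o(1)$ for the good candidate,
- at least $\frac14-o(1)$ for the bad candidate, and
- equal to 1 for every other candidate.

By (7), there is an $\varepsilon>0$, independent of $M$, such that every candidate other than the good one then has bias above $c\min_lB_l+\varepsilon$. Averaging over the prior gives, for every large $M$, a fixed mechanism on which the procedure selects such a candidate with probability at least $\gamma/8$. Thus $c$ is not attainable. ∎
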